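# OPTIMAL SKETCH SIZE EXPONENTS FOR DETECTING A MUTATED GENOME IN A RANDOM METAGENOME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Containment min hash decides whether an organism occurs in a metagenome from two separately computed sketches, one of a reference genome and one of the reads. We determine how large such sketches must be when the organism differs from the reference by substitutions at a constant rate. We work in the Lander–Waterman model, with random genomes of length $L$, polynomially many equally abundant organisms, polynomially many reads from each, coverage $o(\ln L)$, and reads of superlogarithmic but subpolynomial length. In this model we find the exact region of feasible size exponents, apart from its boundary. The lower bound applies to arbitrary sketches with shared randomness, even if the reads are first assembled into their true contigs. Two constructions together attain it: a mutation-tolerant form of coordinated sampling, and tables of gapped word counts. Under Jukes–Cantor mutation, making the reference sketch as small as possible enlarges the sample sketch by a polynomial factor, whose exponent we identify.

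Keywords: *Min hash, containment, metagenomics, sketching, lower bounds, hypercontractivity.*

## 1. Introduction

Koslicki and Zabeti [12] adapted min hash [7] to the search for a small, rare genome in a large sequencing sample. They keep a few $k$-mers of each reference and look them up in a Bloom filter of the whole sample. FracMinHash [10] avoids the large filter by keeping the same random fraction of $k$-mers on both sides. Both methods rely on exact matches, but an organism in a sample is seldom identical to its reference. A constant mutation rate destroys all but a polynomially small fraction of the $k$-mers of useful length. We ask how much of this loss is due to $k$-mers, and how much every pair of sketches must suffer.

We answer this at the level of exponents, for the model of Section 2.1.1. A community has $K$ random genomes of length $L$, and each contributes $t$ reads on average. Here $K$ and $t$ are polynomial in $L$, the coverage is $o(\ln L)$, and the reads are sufficiently long but of subpolynomial length. Let the reference and sample sketches have $s_A$ and $s_B$ bits. Theorem 3.2 shows that, up to arbitrarily small powers of $L$, detection is possible exactly when

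$$t\left(\frac{s_A}{L}\right)^{\alpha}\left(\frac{s_B}{Kt}\right)^{\beta}\ge 1\ \text{ for all }(\alpha,\beta)\in\mathcal H,\qquad\text{or}\qquad \min(s_A,s_B)\ge\frac{KL}{t},\tag{1.1}$$

where $\mathcal H$ is the hypercontractivity region of the substitution law of a single letter.

In particular, one always needs about $L/t$ bits for the reference and $K$ bits for the sample. Without mutations these sizes suffice together. With mutations, a reference sketch of minimal size forces a sample sketch of about $Kt^{1-\eta}$ bits, where $\eta$ is the strong data processing constant of the substitution channel. For DNA at 85% identity under the Jukes–Cantor law, the exponent $1-\eta$ lies between $0.2$ and $0.36$. The optimal sample size can also drop discontinuously as the reference sketch grows, when the second alternative in (1.1) takes over.

The closest earlier work treats exact matches, aligned data, or one uncompressed input. Pagh, Stöckel and Woodruff [17] proved $b$-bit min hash optimal up to constants for exact set intersection. Bar-Yossef et al. [5] bounded the sketch of a text for approximate matching against an uncompressed pattern. Shomorony and Kamath [18] sketched both of two overlapping reads. Their sketches have constant size when the error rate is inverse logarithmic, and they give no matching lower bound for a constant error rate. Correlation has also been studied for aligned data with limited communication [9], and for shuffled data without compression [11].

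The usual reduction to one-way communication cannot prove (1.1), since each of the sizes $L/t$ and $K$ is attainable when the other input is stored whole. Such gaps between simultaneous and one-way communication are known for other problems [6].

Our constructions adapt known ideas. The sampling rule uses the asymmetric filters of similarity search [1, 4, 8]. Inequalities of hypercontractive type prove those filters optimal among bucketing algorithms. The second construction combines spaced-word frequencies [14] with Valiant's aggregation of random products of coordinates [19]. Our main contribution is the proof that no other sketch does better.

The idea of that proof is to reveal the related pieces of the two inputs one at a time. The reference sketch either barely changes the probability of a given piece, or makes it much more likely. Contributions of the first kind behave like a weak correlation and give the second condition in (1.1). The second kind is a rare event. Hypercontractivity limits how often the sample sketch is informative about the same piece, and this gives the first condition.

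## 2. Methods

### 2.1. Preliminaries.

#### 2.1.1. *The detection problem.*

Fix a finite alphabet $\Sigma$ and a positive distribution $\pi$ on it. Fix a distribution $\nu\neq\pi\otimes\pi$ on $\Sigma\times\Sigma$ with both marginals equal to $\pi$. In the *Jukes–Cantor law* with parameter $0<\rho<1$, the distribution $\pi$ is uniform, and a letter is copied with probability $\rho$ and otherwise redrawn from $\pi$.

A genome is a circular string of $L$ independent letters with law $\pi$. The community consists of independent genomes $G_1,\dots,G_K$, and the reference is a genome $G$. There are two hypotheses.

- *Absent:* $G$ is independent of the community.
- *Present:* the pairs $(G(x),G_1(x))$ are independent with law $\nu$, and are independent of $G_2,\dots,G_K$.

Reads follow the Lander–Waterman model [13]. At each position $x$ of each $G_o$ there start $C_{o,x}$ reads of length $d$, where the $C_{o,x}$ are independent Poisson variables with mean $r=t/L$. The *sample* is the unlabelled multiset of all reads. The *coverage* is $c=td/L$.

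A *scheme* maps $G$ to $s_A$ bits, separately maps the sample to $s_B$ bits, and chooses a hypothesis from these two strings. It may use all the parameters, shared randomness and unlimited computation. Its *error* is the sum of its two error probabilities, so guessing has error 1.

Throughout, $L\to\infty$ and, for constants $\kappa>0$ and $0<\tau\le1$,

$$K=L^{\kappa+o(1)},\qquad t=L^{\tau+o(1)},\qquad d=L^{o(1)},\qquad c=o(\ln L).\tag{2.1}$$

The constructions, but not the lower bound, also need one of the following:

$$\frac d{\ln L}\to\infty,\qquad\text{or}\qquad \tau=1\ \text{ and }\ d\ge\frac{(2+\epsilon)\ln(KL)}{\ln(1/\max\pi)}\ \text{ for a fixed }\epsilon>0.\tag{2.2}$$

#### 2.1.2. *Information inequalities.*

Entropy $H$, mutual information $I$ and relative entropy $D$ are measured in nats. We use the variational inequality

$$E_Pu\le D(P\|Q)+\ln E_Qe^u.\tag{2.3}$$

We also use Shearer's inequality in the following form. Let $P$ be a law on strings and $Q$ a product law. If a random set $U$ contains each position with probability at most $\sigma$, then the marginals on $U$ satisfy

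$$E\,D(P_U\|Q_U)\le\sigma D(P\|Q).\tag{2.4}$$

Indeed, the chain rule writes $D(P\|Q)$ as a sum of nonnegative terms, one per position. By convexity, $D(P_U\|Q_U)$ is at most the sum of the terms in $U$. Applying (2.4) to the law of a string $W$ given $T$ shows that

$$I(T;U,W(U))\le\sigma H(T)\tag{2.5}$$

whenever $W$ has independent letters and $U$ is independent of $(W,T)$. The same holds for a family of intervals whose union is $U$.

Finally, the function $\psi(u)=u\ln u-u+1$ satisfies

$$\min\{1,(u-1)^2\}\le3\psi(u)\quad(u\ge0),\qquad u\le6\psi(u)\quad(u\ge2).\tag{2.6}$$

This is because $\psi(u)/(u-1)^2$ is decreasing, $\psi(u)/u$ is increasing for $u\geq 1$, and $\psi(2)>1/3$.

#### 2.1.3. *Hypercontractivity.*

Let $\mathcal H$ be the set of $(\alpha,\beta)\in[0,1]^2$ such that

$$\alpha D(Q_1\|\pi)+\beta D(Q_2\|\pi)\le D(Q\|\nu)\tag{2.7}$$

for every law $Q$ on $\Sigma\times\Sigma$, where $Q_1,Q_2$ are its marginals. This is the entropic form [15] of the hypercontractivity region of Ahlswede and Gács [2]. For real $x,y$ put

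$$\Phi(x,y)=\max_{(\alpha,\beta)\in\mathcal H}(\alpha x+\beta y).$$

The function $\Phi$ is continuous, nondecreasing and positively homogeneous. Replacing a negative argument by zero does not change it. The next two lemmas are standard, and we include short proofs.

**Lemma 2.1.** *Let $(\alpha,\beta)\in\mathcal H$ and $(X,Y)\sim\nu^{\otimes k}$. For functions $u,v$ with values in $[0,1]$,*
$$E[u(X)v(Y)]\le (Eu(X))^\alpha(Ev(Y))^\beta.$$

*Proof.* By the chain rule and convexity, (2.7) extends to $\nu^{\otimes k}$. Suppose $w=E[uv]>0$, and let $Q$ have density $uv/w$. Then $D(Q\|\nu^{\otimes k})=E_Q\ln u+E_Q\ln v-\ln w$. By (2.3), $D(Q_1\|\pi^{\otimes k})\ge E_Q\ln u-\ln Eu$, and likewise for $v$. Hence
$$\ln w\le\alpha\ln Eu+\beta\ln Ev+(1-\alpha)E_Q\ln u+(1-\beta)E_Q\ln v.$$
The last two terms are nonpositive. □

**Lemma 2.2.** *Let $x,y>0$ and $\Phi(x,y)<\tau$. There are $\epsilon>0$, $k=O(\ln L)$ and sets $U,V\subseteq\Sigma^k$ such that, for large $L$,*
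$$\pi^{\otimes k}(U)\le L^{-x+o(1)},\qquad\pi^{\otimes k}(V)\le L^{-y+o(1)},\qquad\nu^{\otimes k}(U\times V)\ge L^{-\tau+\epsilon}.$$

*Proof.* For real $x',y'$, let $\Psi(x',y')$ be the infimum of $\sum_jw_jD(Q^j\|\nu)$ over finite families of laws $Q^j$ and weights $w_j>0$ with
$$\sum_jw_jD(Q^j_1\|\pi)\ge x',\qquad\sum_jw_jD(Q^j_2\|\pi)\ge y'.$$
Taking a point mass shows that $\Psi$ is finite. It is also sublinear and nondecreasing. So it has a linear minorant $\alpha x'+\beta y'$, with $\alpha,\beta\ge0$, that touches it at $(x,y)$.

Evaluating this minorant at $(D(Q_1\|\pi),D(Q_2\|\pi))$ gives (2.7). Choosing $Q$ to share a conditional law with $\nu$ then gives $\alpha,\beta\le1$. Thus $\Psi(x,y)\le\Phi(x,y)<\tau$.

Choose a family for $(x,y)$ with value below $\tau$. Use one block of $\lceil w_j\ln L\rceil$ letters for each $j$, and round $Q^j$ to a joint type of that length with the same support. Let $U$ and $V$ consist of the strings whose blocks have the corresponding first and second marginal types. Under an i.i.d. law $P$, a type $Q$ of length $\ell$ has probability $e^{-\ell D(Q\|P)+O(\ln \ell)}$. The three bounds follow. □

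### 2.2. Two Sketches.

Until Section 2.2.3 we assume that $d/\ln L\to\infty$. We use only these properties of the read counts:

- they are independent of the letters;
- $EC_{o,x}=r$ and $EC_{o,x}^2\le2r$;
- families of counts more than $d$ positions apart are independent.

They hold for large $L$ because $r=c/d\to0$. They imply $P(C_{o,x}>0)\ge r/2$.

Since $\nu\ne\pi\otimes\pi$, we can fix functions $\xi,\zeta$ on $\Sigma$, each of mean 0 and variance 1 under $\pi$, whose correlation $\lambda$ under $\nu$ is positive.

#### 2.2.1. *Anchored sampling.*

**Proposition 2.3.** *If $a,b>0$ and $\Phi(1-a,\kappa+\tau-b)<\tau$, some scheme with $s_A\le L^a$ and $s_B\le L^b$ has error $o(1)$.*

*Proof.* Choose positive $x>1-a$ and $y>\kappa+\tau-b$ with $\Phi(x,y)<\tau$. Take $U,V$ from Lemma 2.2. The reference sketch stores every length-$d$ substring of $G$ whose first $k$ letters lie in $U$. The sample sketch stores every read whose first $k$ letters lie in $V$. The expected sizes are at most $L^{1-x+o(1)}$ and $L^{\kappa+\tau-y+o(1)}$ bits. By Markov's inequality, the budgets are exceeded with probability $o(1)$.

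Report presence if some stored pair $(u,v)$ has $\sum_{i\le d}\xi(u_i)\zeta(v_i)\ge\lambda d/2$. By Hoeffding's inequality, an independent pair of strings passes with probability $e^{-\Omega(d)}$. A pair with law $\nu^{\otimes d}$ fails with probability $e^{-\Omega(d)}$. There are only $KL^2$ pairs of substrings, so with probability $1-o(1)$ neither event occurs for any pair.

It remains to show that an aligned pair is stored when the organism is present. Take $\lfloor L/2d\rfloor$ positions spaced $2d$ apart. Each yields a stored aligned pair with probability at least $L^{-\tau+\epsilon}r/2$, independently of the others. The expected number of successes is at least $L^{\epsilon-o(1)}$, so one occurs with probability $1-o(1)$. □

#### 2.2.2. *Gapped word counts.*

**Proposition 2.4.** *If $\min(a,b)>\kappa+1-\tau$, some scheme with $s_A\le L^a$ and $s_B\le L^b$ has error $o(1)$.*

*Proof.* Choose $\gamma$ with $\kappa+1-\tau<\gamma<\min(a,b)$, and set
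$$m=\lceil L^\gamma\rceil,\qquad j=1+\left\lceil\frac{(\gamma+1)\ln L}{\ln(d/\ln L)}\right\rceil=o(\ln L).$$
A *mask* is a $j$-element subset of $\{0,\dots,d-1\}$ containing 0. There are $\binom{d-1}{j-1}\ge(d/\ln L)^{j-1}\ge m$ masks, and we fix $m$ of them.

For each mask $J$, record how often each word of $\Sigma^j$ appears under $J$. The reference sketch counts over all starting positions, and the sample sketch counts at the start of each read. Each table takes $L^{o(1)}$ bits, except with probability $o(1)$.

Write $\xi_{x+J}(G)=\prod_{i\in J}\xi(G(x+i))$, and similarly for $\zeta$. The tables determine
$$\Theta=\sum_J\ \sum_{x}\ \sum_{o,x'}C_{o,x'}\,\xi_{x+J}(G)\,\zeta_{x'+J}(G_o).$$
Report presence if $\Theta\ge\mu/2$, where $\mu=mt\lambda^j=mtL^{-o(1)}$. Distinct pairs $(x,J)$ give distinct sets $x+J$. We divide the terms into three groups, of which only the first occurs under absence.

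*Terms with $G_o$ independent of $G$.* These have mean zero and are orthogonal. Their sum has variance at most $2rmKL^2=2mKLt$.

*Terms from the related genome with $x,x'$ at distance at least $2d$.* These have mean zero. The product of two such terms has mean zero unless they involve the same set of positions. That forces the same mask and the same unordered pair $\{x,x'\}$. Their sum therefore has variance at most $4mLt$.

*The remaining terms.* Only those with $x=x'$ have nonzero mean, so the total mean is $\mu$. For fixed $x'$, the terms add up to at most $C_{1,x'}\,mL^{o(1)}$ in absolute value. This partial sum is independent of all but $O(d)$ of the other partial sums. The variance is thus at most $m^2tL^{o(1)}$.

All three variances are $o(\mu^2)$, and Chebyshev's inequality finishes the proof. □

#### 2.2.3. *Short reads.*

Both propositions also hold under the second alternative in (2.2). Put $h=\lfloor\epsilon'd\rfloor$ for a small constant $\epsilon'>0$. Two substrings of length $d-h$ at distinct places in the community agree with probability at most $(\max\pi)^{d-h}$, even if they overlap. A union bound shows that all these substrings are distinct with probability $1-o(1)$.

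On this event, the sample determines every chain of $k$ reads from one genome with consecutive offsets exactly $h$. Treat each such chain, counted once, as a read of length $d'=d+(k-1)h$. A given position starts a chain with probability $r'=(1-e^{-r})^k$.

Since $r=L^{-o(1)}$, we can let $k\to\infty$ so slowly that $r'=L^{-o(1)}$ and $d'=L^{o(1)}$. Then $d'/\ln L\to\infty$, the exponents $\kappa,\tau$ are unchanged, and the new counts have the three properties listed above.

### 2.3. An Information Bound for Arbitrary Sketches.

We now bound the information shared by two sketches when the related pieces of their inputs lie at unknown locations.

Let $W$ be a finite string of independent letters with law $\pi$. Let $P_1,\dots,P_N$ be random disjoint intervals of positions, independent of $W$, whose lengths are fixed and at most $M$. Suppose that, for every position $x$,

$$P(x\in P_i\mid P_k,\ k\ne i)\le\sigma_i.\tag{2.8}$$

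Put $Y_i=W(P_i)$. Generate $X_i$ from $Y_i$ letter by letter, with fresh randomness, so that each pair of letters has law $\nu$. The pairs $Z_i=(X_i,Y_i)$ are then independent of one another and of the intervals.

Let $S$ be a randomized function of $(X_1,\dots,X_N)$, and let $T$ be a randomized function of $W$. Both take finitely many values and use independent private randomness. Set

$$e_i=I(S;X_i\mid X_{<i}),\qquad\delta=\sum_i\sigma_i,\qquad\Lambda=\max\{1,\,M\ln(1/\min\pi)\}.$$

**Theorem 2.5.** *If $H(T)\le s$, $\delta\le1/4$ and $(\alpha,\beta)\in\mathcal H$, then*
$$I(S;T)\le18\,\delta\sum_ie_i+48\,\Lambda\sum_ie_i^{\alpha}(\sigma_is)^{\beta}.$$

*Proof.* Let $\mathcal F_i=(Z_k,P_k)_{k<i}$ and $\Gamma_i=I(S;T\mid\mathcal F_i)$. Then $\Gamma_1=I(S;T)$ and $\Gamma_{N+1}=0$. We bound $\Gamma_i-\Gamma_{i+1}$ for a fixed $i$.

Angle brackets denote an average over a fresh pair $(x,y)$ with the law of $Z_i$, all other variables being held fixed. Define the random densities
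$$f(x)=\frac{P(X_i=x\mid S,X_{<i})}{P(X_i=x)},\qquad g(y)=\frac{P(Y_i=y\mid T,\mathcal F_i)}{P(Y_i=y)}.$$
Let $R_0$ be the law of $T$ given $\mathcal F_i$. Both $g$ and $R_0$ depend on $\mathcal F_i$ only through $(Y_k,P_k)_{k<i}$. Also $g\le e^\Lambda$.

Put $\chi=\mathbf 1\{f(X_i)>2\}$ and $\varphi=f\,\mathbf 1\{f\le2\}-1$. Since $E\langle\psi(f)\rangle=e_i$, the inequalities (2.6) give

$$E\chi\le6e_i,\qquad|\varphi|\le1,\qquad E\langle\varphi^2\rangle\le3e_i.\tag{2.9}$$

*Step 1: resampling.* Fix $\mathcal F_i$. For a law $R\ll R_0$, let $g_R$ be the average of $g$ over $T\sim R$. We claim that

$$\langle\psi(g_R)\rangle\le\sigma_iD(R\|R_0).\tag{2.10}$$

Draw $T$ from $R$. Then draw the letters of $W$ outside $P_1,\dots,P_{i-1}$ from their conditional law given $(T,\mathcal F_i)$, and call the result $\widetilde W$. For $R=R_0$ these letters are independent with law $\pi$. By data processing, the law of $\widetilde W$ therefore has relative entropy at most $D(R\|R_0)$ with respect to that product law.

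Given $\mathcal F_i$, the interval $P_i$ is independent of $(W,T)$ and contains each position with probability at most $\sigma_i$. Reading $\widetilde W$ on an independent interval with this law gives a string with density $g_R$. Convexity and (2.4) now give (2.10).

*Step 2: revealing one pair.* The intervals are independent of $(S,Z_1,\dots,Z_N)$, so
$$I(S;T\mid\mathcal F_i,Z_i)\le I(S;T,P_i\mid\mathcal F_i,Z_i)=\Gamma_{i+1}.$$
The chain rule then gives
$$\Gamma_i-\Gamma_{i+1}\le I(S;Z_i\mid\mathcal F_i)+I(T;Z_i\mid\mathcal F_i)-I(S,T;Z_i\mid\mathcal F_i).$$
The first two terms equal $E\ln f(X_i)$ and $E\ln g(Y_i)$. For the third, use the test function
$$F(x,y)=\begin{cases}f(x)g(y)&f(x)\le2,\\ f(x)&f(x)>2.\end{cases}$$
Since $\langle f\rangle=\langle g\rangle=1$, we have $\langle F\rangle=1+\langle\varphi(g-1)\rangle$. Apply (2.3) conditionally on $(S,T,\mathcal F_i)$, and use $\ln u\le u-1$. This gives
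$$I(S,T;Z_i\mid\mathcal F_i)\ge E\ln F(Z_i)-E\langle\varphi(g-1)\rangle.$$
Consequently

$$\Gamma_i-\Gamma_{i+1}\le E\langle\varphi(g-1)\rangle+E[\chi\ln g(Y_i)].\tag{2.11}$$

*Step 3: the first term of (2.11).* Let $h(y)$ be the conditional mean of $\varphi(x)-\langle\varphi\rangle$ given $y$, for a fresh pair $(x,y)$. Then
$$\langle h\rangle=0,\qquad |h|\le2,\qquad\langle h^2\rangle\le\langle\varphi^2\rangle,\qquad\langle\varphi(g-1)\rangle=\langle hg\rangle.$$
The function $h$ is determined by $(S,\mathcal F_i)$. Hence $E\langle hg\rangle=E\langle hg_R\rangle$, where $R$ is the law of $T$ given $(S,\mathcal F_i)$. Note that $E\,D(R\|R_0)=\Gamma_i$.

We have $|2\delta h|\le1$, and $e^u\le1+u+u^2$ for $|u|\le1$. So (2.3) gives
$$2\delta\langle hg_R\rangle\le\langle\psi(g_R)\rangle+4\delta^2\langle h^2\rangle.$$
By (2.9) and (2.10),

$$E\langle\varphi(g-1)\rangle\le\frac{\sigma_i}{2\delta}\Gamma_i+6\delta e_i.\tag{2.12}$$

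*Step 4: the second term of (2.11).* Let $\mathcal G=(Y_k,P_k)_{k\ne i}$. Let $R^-$ be the law of $T$ given $\mathcal G$, and $R^+$ its law given $(\mathcal G,Y_i)$. Put
$$\Delta=D(R^+\|R^-),\qquad z=g_{R^-}(Y_i).$$
Given $(\mathcal G,Y_i)$, the variable $T$ is independent of $(S,X_1,\dots,X_N)$, and hence of $\chi$. Applying (2.3) to $R^+$ and $R^-$ therefore gives

$$E[\chi\ln g(Y_i)]\le E[\chi(\Delta+\ln z)].\tag{2.13}$$

By Bayes' rule $R^+/R^-\le e^\Lambda$, so $0\le\Delta\le\Lambda$. By (2.5), applied conditionally on $\mathcal G$,
$$E\Delta=I(T;Y_i\mid\mathcal G)\le\sigma_is.$$

The union of the intervals contains each position with probability at most $\delta$. Another use of (2.5) gives
$$E\,D(R^-\|R_0)\le I\big(T;(Y_k,P_k)_{k\le N}\big)\le\delta s.$$
Since $Y_i$ is independent of $\mathcal G$, (2.10) yields $E\psi(z)\le\delta\sigma_is$. Define $v=\min\{1,(z-1)^2/\delta\}$. By (2.6), $Ev\le3\sigma_is$.

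We also have $\ln z\le\delta/2+\Lambda v$. If $v=1$, this follows from $z\le e^\Lambda$. If $v<1$, then $\ln z\le|z-1|=\sqrt{\delta v}\le(\delta+v)/2$.

Now $\chi$ is a function of the $X_k$ and of the private randomness of $S$. The variables $\Delta/\Lambda$ and $v$ lie in $[0,1]$ and are functions of the $Y_k$ and of the intervals. The private randomness, the family of intervals and $(Z_1,\dots,Z_N)$ are mutually independent. After averaging out the first two, Lemma 2.1 applies to the concatenation of all the pairs $Z_k$. With (2.9) and (2.13), it gives

$$\begin{aligned}E[\chi\ln g(Y_i)]&\le3\delta e_i+\Lambda(6e_i)^\alpha\big((\sigma_is/\Lambda)^\beta+(3\sigma_is)^\beta\big)\\&\le3\delta e_i+24\Lambda e_i^\alpha(\sigma_is)^\beta.\end{aligned}\tag{2.14}$$

*Step 5: summation.* Let $\Gamma^*=\max_i\Gamma_i$. Insert (2.12) and (2.14) into (2.11), and sum from a maximizing index to $N$. Since $\sum_i\sigma_i=\delta$,
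$$\Gamma^*\le\tfrac12\Gamma^*+9\delta\sum_ie_i+24\Lambda\sum_ie_i^\alpha(\sigma_is)^\beta.$$
The theorem follows because $I(S;T)\le\Gamma^*$. □

## 3. Results

We first apply Theorem 2.5 to shotgun data and derive the optimal region. We then compute that region in an example.

### 3.1. Theoretical Results.

#### 3.1.1. *The lower bound.*

Write $p=s_A/L$ and $q=s_B/(Kt)$.

**Proposition 3.1.** *Assume (2.1), and let $(\alpha,\beta)\in\mathcal H$. Every scheme has error at least*
$$1-o(1)-L^{o(1)}\left(\frac{t\min(s_A,s_B)}{KL}+t\,p^\alpha q^\beta\right)^{1/2}.$$
*This remains true if the sample sketch is computed from the unlabelled multiset of true contigs.*

*Proof.* A *contig* is the union of a maximal chain of overlapping reads from one genome. Distinct contigs of a genome are disjoint.

*Typical lengths.* Put $h=\lceil e^c\ln^2L\rceil$ and $M=(h+1)d=L^{o(1)}$. A contig of length at least $M$ has a read start in each of $h$ consecutive blocks of $d$ positions. The probability that such a contig exists is at most $KL(1-e^{-c})^h=o(1)$.

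Let $N_\ell$ count the contigs of length $\ell$ in $G_1$, and let $N'_\ell$ count those in the whole community. By symmetry among the genomes, $E[N_\ell/N'_\ell]\le1/K$, where $0/0=0$. Markov's inequality and Poisson concentration show that, with probability $1-o(1)$, all lengths are below $M$ and

$$N:=\sum_\ell N_\ell\le2t,\qquad\sum_\ell\frac{N_\ell}{N'_\ell}\le\theta:=\frac{M^2}{K}=o(1).\tag{3.1}$$

Condition on the contig lengths in each genome, assuming they have these properties. Condition also on the shared randomness. This conditioning has the same law under both hypotheses.

A configuration of read starts has probability proportional to $\prod r^{C_{o,x}}/C_{o,x}!$, and this product factors over the contigs. Two facts follow. The contigs of a genome are placed uniformly among all disjoint placements. The layouts of reads inside the contigs are independent of one another and of the placement, with laws that depend only on the lengths.

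Let $S$ and $T$ be the reference and sample sketches. Under absence they are independent, with the same marginal laws as under presence. By Pinsker's inequality, the conditional error is at least $1-\sqrt{I(S;T)/2}$, where the information is computed under presence. We bound this information twice.

Number the contigs of $G_1$ by length classes, in order of nondecreasing $N_\ell$, and randomly within each class. Let $Y_i$ be the letters of the $i$th contig, and let $X_i$ be the letters of $G$ at the same positions.

*First bound.* Let $W$ be the concatenation of all contigs of the community, sorted by length with ties broken at random. Let $P_i$ be the interval of $W$ holding $Y_i$. Then $W$ has independent letters and is independent of these intervals.

The reads can be generated from $W$ by drawing the layouts, so $T$ is a randomized function of $W$. The genome $G$ can be generated from $X_1,\dots,X_N$ by drawing the placement and filling the gaps with fresh letters. Thus $S$ is a randomized function of the $X_i$, and we are in the setting of Theorem 2.5.

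Given the other intervals, a contig of length $\ell$ is uniform among $N'_\ell-N_\ell+1$ slots. So (2.8) holds with $\sigma_i=2/N'_\ell\le2\theta/N_\ell$, and $\delta\le2\theta\le1/4$ for large $L$. By (2.5),

$$I(T;Y_1,\dots,Y_N)\le2\theta s_B.\tag{3.2}$$

By rotation invariance, the first $i$ contigs cover a given position of $G$ with probability at most $iM/L$. Hence (2.5) gives
$$e_1+\dots+e_i=I(S;X_1,\dots,X_i)\le iMp.$$
In particular, $\delta\sum_ie_i\le4M^3ts_A/(KL)$.

There are at most $M$ length classes, and smaller classes come first. The last index in class $\ell$ is therefore at most $MN_\ell$, so the $e_i$ in that class sum to at most $M^2N_\ell p$. By concavity,
$$\sum_{i\text{ in class }\ell}e_i^\alpha(\sigma_is_B)^\beta\le N_\ell^{1-\beta}(M^2p)^\alpha(2\theta s_B)^\beta\le2M^4\,t\,p^\alpha q^\beta.$$
Summing over the classes, Theorem 2.5 gives

$$I(S;T)\le L^{o(1)}\left(\frac{ts_A}{KL}+t\,p^\alpha q^\beta\right).\tag{3.3}$$

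*Second bound.* We show that (3.3) also holds with $s_B$ in place of $s_A$ in its first term. If $16Mt>L$, then data processing and (3.2) give
$$I(S;T)\le2\theta s_B\le32M^3ts_B/(KL).$$

Otherwise, apply Theorem 2.5 with the two sides exchanged, which transposes $\nu$ and swaps $\alpha$ and $\beta$. The string $W$ is now $G$, and the intervals are the positions of the contigs of $G_1$. The sample sketch is a randomized function of $Y_1,\dots,Y_N$, with the other contigs and the layouts as private randomness.

Given the other intervals, each interval has a uniform start among at least $L-2MN\ge L/2$ positions. We may therefore take $\sigma_i=2M/L$, and then $\delta\le4Mt/L\le1/4$. By (3.2), the new quantities $e_i=I(T;Y_i\mid Y_{<i})$ sum to at most $2\theta s_B$. Thus
$$\delta\sum_ie_i\le\frac{8M^3ts_B}{KL},\qquad\sum_ie_i^\beta(\sigma_is_A)^\alpha\le(2t)^{1-\beta}(2\theta s_B)^\beta(2Mp)^\alpha\le4M^3\,t\,p^\alpha q^\beta.$$
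This proves the second bound and the proposition. □

The lower bound persists if independent sequencing errors or reads from further unrelated organisms are added. The sample encoder could have added these itself.

#### 3.1.2. *Space complexity.*

**Theorem 3.2.** *Assume (2.1), and fix $a,b>0$. Consider schemes with $s_A\le L^a$ and $s_B\le L^b$.*

*(i) Suppose that (2.2) holds and that*
$$\Phi(1-a,\kappa+\tau-b)<\tau\qquad\text{or}\qquad\min(a,b)>\kappa+1-\tau.$$
*Then some scheme has error tending to 0.*

*(ii) Suppose that*
$$\Phi(1-a,\kappa+\tau-b)>\tau\qquad\text{and}\qquad\min(a,b)<\kappa+1-\tau.$$
*Then every scheme has error tending to at least 1, the error of guessing.*

*Proof.* Part (i) combines Propositions 2.3 and 2.4 with Section 2.2.3. For (ii), choose $(\alpha,\beta)$ attaining the maximum in $\Phi$. The two terms in Proposition 3.1 are then at most
$$L^{\min(a,b)-(\kappa+1-\tau)+o(1)}\qquad\text{and}\qquad L^{\tau-\Phi(1-a,\kappa+\tau-b)+o(1)}.$$
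Both exponents have negative limits. □

#### 3.1.3. *The smallest reference sketches.*

The points $(1,0)$ and $(0,1)$ lie in $\mathcal H$, so detection requires $a\ge1-\tau$ and $b\ge\kappa$. Under (2.2), either bound can be approached by making the other sketch large. Without mutations $\Phi(x,y)=\max(x,y,0)$, and both can be approached together.

A database of many references, as in [12], makes small $a$ especially valuable. For a law $P$ on $\Sigma$, let $P'$ be the law of a letter drawn from $P$ and then mutated according to $\nu$. Define
$$\eta=\sup_{P\ne\pi}\frac{D(P'\|\pi)}{D(P\|\pi)}\in(0,1].$$
A theorem of Ahlswede and Gács [2] (see also [3, Theorem 1] and [15]) states that

$$\eta=\inf\{(1-\alpha)/\beta:(\alpha,\beta)\in\mathcal H,\ \beta>0\}.\tag{3.4}$$

**Corollary 3.3.** *Assume (2.1) and (2.2). If $s_A\le L^{1-\tau+o(1)}$ and $s_B\le L^b$ with $b<\kappa+(1-\eta)\tau$, then every scheme has error at least $1-o(1)$. Conversely, error $o(1)$ is attainable for all exponents $a>1-\tau$ and $b>\kappa+(1-\eta)\tau$.*

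*Proof.* Put $y=\kappa+\tau-b$. If $y>\eta\tau$, then (3.4) gives $\Phi(\tau,y)>\tau$. Theorem 3.2(ii) then applies for $a$ slightly above $1-\tau$.

Equation (3.4) also gives $\Phi(\tau,\eta\tau)\le\tau$. By monotonicity and homogeneity, $\Phi(x,y)<\tau$ whenever $x<\tau$ and $y<\eta\tau$. Theorem 3.2(i) gives the converse. □

For the Jukes–Cantor law, $P'=\rho P+(1-\rho)\pi$. Convexity gives $\eta\le\rho$, and letting $P\to\pi$ gives $\eta\ge\rho^2$. DNA at 85% identity has $\rho=0.8$, which yields the range stated in the Introduction.

### 3.2. A Worked Example.

Take the Jukes–Cantor law on two letters, with $\tau=1$, and assume (2.1) and (2.2). By the two-function hypercontractivity theorem [16, Chapter 10], $\mathcal H$ consists of the pairs in $[0,1]^2$ with $(1-\alpha)(1-\beta)\ge\rho^2\alpha\beta$. Maximizing over this set gives, for $x,y>0$,

$$\Phi(x,y)=\begin{cases}\dfrac{x+y-2\rho\sqrt{xy}}{1-\rho^2}&\rho^2\le x/y\le\rho^{-2},\\[2mm]\max(x,y)&\text{otherwise.}\end{cases}$$

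By Theorem 3.2, the threshold exponent of the sample sketch is

$$b^*(a)=\begin{cases}\kappa+\left(\sqrt{(1-\rho^2)(1-a)}-\rho\sqrt a\right)^2&0<a<\min(\kappa,1-\rho^2),\\ \kappa&a>\min(\kappa,1-\rho^2).\end{cases}\tag{3.5}$$

If $\kappa<1-\rho^2$, this function jumps at $a=\kappa$. An arbitrarily small increase in the reference exponent then shrinks the optimal sample sketch by a fixed power of $L$.

For comparison, consider exact $k$-mers with $k\ge\log_2(KL)$, which is needed for the $k$-mers of the community to be distinct. Such a $k$-mer escapes mutation with probability at most $(KL)^{-\gamma}$, where $\gamma=\log_2(2/(1+\rho))$. A random selection of reference $k$-mers therefore needs $a\ge(1+\kappa)\gamma$ to include an unmutated one. Containment min hash filters all $k$-mers of the sample, and FracMinHash keeps the same fraction on both sides. For $\rho=0.8$ and $\kappa=1/2$, the exponents are as follows.

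| Method | Reference exponent $a$ | Sample exponent $b$ |
|---|---|---|
| Containment min hash | at least 0.228 | 1.5 |
| FracMinHash | at least 0.228 | at least 0.728 |
| Threshold (3.5) | $\to 0$ | 0.860 |
| Threshold (3.5) | 0.100 | 0.600 |
| Threshold (3.5) | 0.228 | 0.521 |
| Threshold (3.5) | 0.360 | 0.500 |

## 4. Conclusion

For random, equally abundant genomes under (2.1) and (2.2), we have determined which size exponents allow a mutated genome to be detected from two sketches, apart from the boundary of the region. Anchored sampling and gapped word counts together are optimal among all sketches. In the two-letter example, they remove part of the loss suffered by exact $k$-mer methods, and the remainder is unavoidable.

The results concern exponents, and the suppressed factors $L^{o(1)}$ may be large at practical sizes. We have not determined the region for insertions and deletions, for unequal abundances, for coverage of order $\ln L$, or for reads of logarithmic length when $\tau<1$. Theorem 2.5 does not refer to sequencing, so it may also be useful for other comparisons of unaligned noisy data.
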